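# Regularization of star bodies, one hyperplane cut at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof, with explicit constants, of the theorem of Milman and Pajor on cutting a star body of small covering number by independent symmetric subgaussian hyperplanes. It uses the Cauchy–Schwarz inequality, the expansion of a square, an induction on the number of cuts and a union bound.

## 1 Introduction

This note is about what remains of a set in $\mathbb R^n$ after a few random linear inequalities are imposed on it. The setting is that of Milman and Pajor [M-P]. For $a>0$, write $X\in M_n(a)$ if $X$ is a symmetric random vector in $\mathbb R^n$ such that, for all $t>0$ and $x\in\mathbb R^n$,

$$\mathbb E\,e^{t(x,X)}\le e^{a^2t^2|x|^2/(2n)}\qquad\text{and}\qquad \mathbb E\,(x,X)^2\ge \frac{|x|^2}{n}.\tag{1}$$

Here $(\cdot,\cdot)$ and $|\cdot|$ are the Euclidean scalar product and norm. For example, a vector with independent symmetric coordinates $\pm1/\sqrt n$ belongs to $M_n(1)$.

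Let $D$ be the closed Euclidean unit ball, let $B(z,r)=z+rD$, and let $N(K,rD)$ be the least number of balls of radius $r$ that cover $K$. For $\tau>0$ and $u_1,\dots,u_k\in\mathbb R^n$, put

$$\mathrm{Cyl}_k(\tau,u_1,\dots,u_k)=\{y\in\mathbb R^n:\ (y,u_i)\le\tau\ \text{ for } i=1,\dots,k\}.$$

For $k=0$ this set is $\mathbb R^n$. We prove the following statement.

**Theorem.** *Let $1\le k\le n$ and let $X_1,\dots,X_k\in M_n(a)$ be independent. Put $\alpha=1/(576a^4)$ and $\beta=96a^3$. If $K\subset\mathbb R^n$ is compact and $N(K,D)\le e^{\alpha k}$, then*

$$\mathrm{Cyl}_k\Big(\frac{\beta}{4\sqrt k},X_1,\dots,X_k\Big)\cap K\subset\beta\sqrt{\frac nk}\,D$$

*with probability at least $1-e^{-\alpha k}$.*

This contains the main theorem of [M-P] (Theorem 3 there). In that theorem $K$ is a compact star body with $0$ in its interior, the $X_i$ have a common law, and the probability is larger than $1-2e^{-\alpha k}$.

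The difficulty is to show that the cylinder misses a whole ball far from the origin, and not only its centre. Milman and Pajor show, by the Paley–Zygmund and Chernoff inequalities, that the centre violates many of the constraints. To pass to the other points of the ball, they bound the operator norm of the matrix with columns $X_i$. That step uses tail estimates for subgaussian sums and nets in $\mathbb R^k$ and $\mathbb R^n$.

Later work on the related problem of random kernels also rests on a uniform estimate for a random process. In [M-P-T] it comes from chaining. In Mendelson's small-ball argument [Me] it comes from symmetrization and contraction, and exponential probability bounds are obtained by adding the bounded differences inequality, as in [K-M].

The proof below needs no such estimate, because the ball is allowed to move. A cut that removes the centre with margin $\delta$ leaves a cap, and this cap lies in a new ball whose squared radius is smaller by $\delta^2$. The next cut is independent of the new centre. Each $X_i$ is therefore tested against just one point of the ball, and only its second and fourth moments matter.

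The geometric step is old. It drives the relaxation method of Agmon [A] and Motzkin and Schoenberg [Mo-S], and Novikoff's analysis of the perceptron [N]. The closest argument we know is the proof of the no-dimension Helly theorem by Adiprasito, Bárány, Mustafa and Terpai [A-B-M-T, Theorem 4.1] (see also [I, Section 2]), where squared distances accumulate as convex sets are intersected one by one. They count the sequences in which every step makes progress. Here only a fraction of the steps do, and we account for this with an exponential weight, as in the usual proof of Chernoff's inequality. The Paley–Zygmund argument and the final union bound are adapted from [M-P]. Our contribution is to combine these ideas into a proof of the theorem. Sections 2–4 give this proof in full and use none of the cited results.

## 2 Preliminaries

Let $X\in M_n(a)$, let $z\ne0$, and put $\xi=\sqrt n\,(z,X)/|z|$. By symmetry and (1),

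$$1+\frac{t^2}{2}\,\mathbb E\xi^2+\frac{t^4}{24}\,\mathbb E\xi^4\le\mathbb E\cosh(t\xi)\le e^{a^2t^2/2}.$$

Letting $t\to0$ gives $\mathbb E\xi^2\le a^2$. In particular $a\ge1$, and each coordinate of $X$ has second moment at most $a^2/n$. Taking $t=2/a$ gives $\mathbb E\xi^4\le\frac32e^2a^4$. Thus

$$\mathbb E\xi^2\ge1,\qquad \mathbb E\xi^4\le12a^4,\qquad \mathbb E|X|^2\le a^2.\tag{2}$$

All events below are measurable: for compact $A$, the set of $(u_1,\dots,u_k)$ such that $\mathrm{Cyl}_k(\tau,u_1,\dots,u_k)$ meets $A$ is closed.

## 3 One random hyperplane cut

Given $a$ and $\tau>0$, set

$$\delta=\frac\tau a,\qquad p=\frac1{96a^4}.$$

Say that a vector $u$ is *deep* for a point $z$ if $(z,u)>\tau+\delta|u|$. Such a vector is nonzero.

**Lemma 1.**

*1) If $X\in M_n(a)$ and $|z|\ge3\tau\sqrt n$, then $X$ is deep for $z$ with probability at least $p$.*

*2) If $u$ is deep for $z$ and $z'=z-\delta u/|u|$, then*

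$$|y-z'|^2\le|y-z|^2-\delta^2\qquad\text{whenever }(y,u)\le\tau .$$

**Proof.** 1) Take $\xi$ as in Section 2 and let $\eta=\frac13(1+|X|/a)$. By (2), $\mathbb E\eta^2\le\frac29(1+\mathbb E|X|^2/a^2)\le\frac49$. The Cauchy–Schwarz inequality then gives

$$1\le\mathbb E\xi^2\le\mathbb E\eta^2+\mathbb E\,\xi^2\mathbf 1_{\{|\xi|>\eta\}}\le\frac12+\big(12a^4\,\mathbb P(|\xi|>\eta)\big)^{1/2},$$

so $\mathbb P(|\xi|>\eta)\ge2p$. Replacing $X$ by $-X$ changes the sign of $\xi$ and preserves $\eta$. Hence $\mathbb P(\xi>\eta)\ge p$, and on this event

$$(z,X)=\frac{|z|}{\sqrt n}\,\xi>3\tau\eta=\tau+\delta|X|.$$

2) If $(y,u)\le\tau$, then $(z-y,u)>\delta|u|$, and so

$$|y-z'|^2=|y-z|^2-2\delta\,\frac{(z-y,u)}{|u|}+\delta^2\le|y-z|^2-\delta^2.\qquad\square$$

## 4 Regularization of compact sets

We first treat a set that lies in a single ball.

**Theorem 2.** *Let $k\ge0$, let $X_1,\dots,X_k\in M_n(a)$ be independent, and let $\tau,\delta,p$ be as in Section 3. Let $A$ be a compact subset of $\{y:|y|\ge4\tau\sqrt n\}$ that is contained in a ball of radius $r$, where $0\le r\le\tau\sqrt n$. Then*

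$$\mathbb P\big(\mathrm{Cyl}_k(\tau,X_1,\dots,X_k)\cap A\neq\emptyset\big)\le\exp\Big(\frac{r^2}{\delta^2}-\frac{pk}2\Big).$$

**Proof.** We use induction on $k$, for all $A$, $r$ and $(X_i)$ at once. The bound is trivial if $k=0$ or $A=\emptyset$. Otherwise, let $A\subset B(z,r)$. Then $|z|\ge4\tau\sqrt n-r\ge3\tau\sqrt n$.

Fix the value $u$ of $X_1$ and let $A_u=\{y\in A:(y,u)\le\tau\}$. Since $A_u\subset B(z,r)$, the induction hypothesis shows that $\mathrm{Cyl}_{k-1}(\tau,X_2,\dots,X_k)$ meets $A_u$ with probability at most

$$m=\exp\Big(\frac{r^2}{\delta^2}-\frac{p(k-1)}2\Big).$$

Suppose that $u$ is deep for $z$. By part 2 of Lemma 1, either $A_u$ is empty, or $r\ge\delta$ and $A_u\subset B(z',\sqrt{r^2-\delta^2})$. In both cases the bound improves to $m/e\le m/2$.

By part 1 of Lemma 1, $X_1$ is deep for $z$ with probability at least $p$. Integrating over $u$, we bound the required probability by $(1-p/2)\,m\le e^{-p/2}m$, as claimed. $\square$

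The theorem of the introduction now follows by a union bound.

**Theorem 3.** *Let $1\le k\le n$, let $X_1,\dots,X_k\in M_n(a)$ be independent, and put $\alpha=1/(576a^4)$ and $\beta=96a^3$. For every compact $K\subset\mathbb R^n$ with $N(K,D)\le e^{\alpha k}$, the inclusion*

$$\mathrm{Cyl}_k\Big(\frac{\beta}{4\sqrt k},X_1,\dots,X_k\Big)\cap K\subset\beta\sqrt{\frac nk}\,D$$

*holds with probability at least $1-e^{-\alpha k}$.*

**Proof.** Take $\tau=\beta/(4\sqrt k)=24a^3/\sqrt k$. Then

$$4\tau\sqrt n=\beta\sqrt{n/k},\qquad \tau\sqrt n\ge1,\qquad 1/\delta^2=\alpha k,\qquad p/2=3\alpha .$$

The set $\{y\in K:|y|\ge4\tau\sqrt n\}$ is a union of at most $e^{\alpha k}$ compact sets, each contained in a ball of radius $1$. By Theorem 2, the cylinder meets any given one of them with probability at most $e^{\alpha k-3\alpha k}$. It therefore meets their union with probability at most $e^{-\alpha k}$. $\square$

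**Remark.** Hypothesis (1) was used only to obtain (2) and $a\ge 1$. So Theorem 3 holds, with the same constants, for $a\ge1$ and any independent symmetric vectors that satisfy (2) for every $z\ne0$. That few moments suffice in such problems is familiar from the small-ball method [Me], [K-M].

## 5 Applications

We keep $\alpha$ and $\beta$ as in Theorem 3. The first two corollaries, and the way they are deduced, are due to Milman and Pajor. We record them with explicit dependence on $a$. Write $K^\circ=\{y:(x,y)\le1\text{ for all }x\in K\}$.

**Corollary 4.** *Let $1\le k\le n$ and let $X_1,\dots,X_k\in M_n(a)$ be independent. Let $K$ be compact, with $0$ in its interior and $N(K^\circ,D)\le e^{\alpha k}$. Then, with probability at least $1-e^{-\alpha k}$,*

$$\frac1\beta\sqrt{\frac kn}\,D\subset\operatorname{conv}\Big(K\cup\frac{4\sqrt k}{\beta}\{X_1,\dots,X_k\}\Big).$$

**Proof.** The right-hand side is compact, convex and contains $0$. Its polar is $\mathrm{Cyl}_k(\beta/(4\sqrt k),X_1,\dots,X_k)\cap K^\circ$. Apply Theorem 3 to the compact set $K^\circ$ and take polars. $\square$

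Next comes the global low $M^*$-estimate. Let $M^*$ be the average of $\sup_{x\in K}(x,\theta)$ over $\theta$ in the unit sphere. Sudakov's inequality [S] states that $N(K,tD)\le\exp\big(cn(M^*/t)^2\big)$ for every nonempty compact $K$ and every $t>0$, where $c$ is a universal constant.

**Corollary 5.** *There is a universal constant $C$ with the following property. Let $1\le k\le n$, let $X_1,\dots,X_k\in M_n(a)$ be independent, and let $K$ be compact with $0$ in its interior. Then, with probability at least $1-e^{-\alpha k}$,*

$$\mathrm{Cyl}_k\Big(\frac{Ca^5\sqrt n\,M^*}{4k},X_1,\dots,X_k\Big)\cap K\subset Ca^5\,\frac nk\,M^*D.$$

**Proof.** For $t=M^*\sqrt{cn/(\alpha k)}$ we have $N(K/t,D)\le e^{\alpha k}$. Apply Theorem 3 to $K/t$ and multiply by $t$. This gives the inclusion with $C=96\cdot24\sqrt c$. $\square$

Finally, Section 2 of [M-P] discusses for which convex bodies the $X_i$ may be drawn from the uniform distribution. For Theorem 3, every symmetric body in isotropic position will do. We use the following consequence of Borell's lemma [B]: there is a universal $C_0$ such that $\mathbb E(x,X)^4\le C_0\big(\mathbb E(x,X)^2\big)^2$ for all $x$, whenever $X$ is uniformly distributed on a convex body.

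**Corollary 6.** *There is a universal $a_0\ge1$ with the following property. Let $1\le k\le n$, and let $X_1,\dots,X_k$ be independent and uniformly distributed on an origin-symmetric convex body in $\mathbb R^n$, with covariance matrix $\frac1n\mathrm{Id}$. Then the conclusion of Theorem 3 holds with $a=a_0$, for every compact $K$ such that $N(K,D)\le e^{\alpha k}$.*

**Proof.** Here $\mathbb E\xi^2=\mathbb E|X_i|^2=1$ and $\mathbb E\xi^4\le C_0$. So (2) holds with $a_0=\max\{1,(C_0/12)^{1/4}\}$, and the remark after Theorem 3 applies. $\square$
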